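# The exact Bayes risk of sequential multiple testing under sparsity, and the number of stages needed to attain it

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $m$ tests of normal means with known variance $\sigma^2$, where a proportion $p\to0$ of the means is drawn from a fixed distribution of effect sizes. A budget of $mn$ observations may be spent adaptively. Assume that the losses are fixed, that $mp$ is bounded away from zero, that $n\to\infty$ at most polynomially in $1/p$, and that the effect sizes have a density $\rho$ which is positive and continuous at zero. In units of the loss for a missed signal, the smallest Bayes risk is then asymptotic to $\kappa\sigma\rho(0)mp/\sqrt n$, where $2.5<\kappa<4.2$ is the value of an optimal stopping problem. This risk is attainable in $r$ stages if and only if $r-\log^*(1/p)\to\infty$. For $r\ge2$ we also find the exact asymptotic risk whenever the $r$-fold logarithm of $1/p$ diverges. The lower bounds cover all adaptive linear measurements, charged by their squared norm. The sequential optimum is attained by the Benjamini–Hochberg procedure after a sampling design which knows neither $p$ nor the distribution of effects.

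**Keywords and phrases:** Adaptive sensing, asymptotic optimality, Bayes risk, false discovery rate, multistage design, two groups model.

## 1. Introduction

A multiple testing rule is asymptotically Bayes optimal under sparsity (ABOS) if its risk is asymptotic to that of the Bayes oracle [6]. Frommlet and Bogdan [8], building on [11], studied this property when the distribution $\nu$ of effect sizes is fixed and each of $m$ populations is sampled $n$ times. They showed that positive asymptotic power requires $\log(1/p)=O(n)$. For fixed losses and $\log(1/p)=o(n)$ they obtained the oracle risk

$$mp\,\delta_A\,\sigma(\rho_-+\rho_+)\sqrt{\frac{2\log(1/p)+\log n}{n}}\;(1+o(1)).\tag{1.1}$$

Here $\delta_A$ is the loss for a missed signal, and $\rho_\pm$ are the one-sided limits at zero of the density of $\nu$. Under mild conditions the Benjamini–Hochberg procedure (BH, [5]) at a level proportional to $n^{-1/2}$ attains (1.1). At that level the Bonferroni correction does so only under extreme sparsity.

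In this model the experimenter controls the accuracy, and (1.1) states what $mn$ observations buy when they are spread evenly. Genetic studies, however, often proceed in stages and concentrate on promising markers. This article determines the smallest risk that the same budget can buy under any design, and the number of stages this takes. Under Assumptions (A) and (B) of Section 2 the answers are as follows.

1. The optimal risk is asymptotic to $mp\,\delta_A\sigma\kappa_w/\sqrt n$, where $\kappa_w$ depends only on $\rho_-$ and $\rho_+$. Both logarithms in (1.1) disappear, however slowly $n$ grows.
2. With $r\ge2$ stages, the numerator in (1.1) becomes twice the $r$-fold logarithm of $1/p$, provided this quantity diverges and is $o(n)$.
3. The risk in item 1 is attainable in $r$ stages exactly when $r-\log^*(1/p)\to\infty$.
4. Suitable designs followed by BH attain these risks without knowledge of $p$ or $\nu$. This holds in item 2 for fixed $r$, and in item 1 when $\rho_-=\rho_+$. For $p\propto m^{-\beta}$ the Bonferroni correction does equally well, for every $\beta\in(0,1]$.

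That adaptive sampling helps under sparsity is well known. Zehetmayer, Bauer and Posch [19, 20] optimized multistage designs numerically under control of the false discovery rate (FDR). Distilled sensing [9] recovers most signals of arbitrarily slowly diverging amplitude, using of order $\log\log m$ stages. Malloy and Nowak [14] studied exact support recovery for simple alternatives. Lower bounds for adaptive sensing were proved in [2] and [7], and Bayesian allocation for estimation was analysed in [18]. Sample complexity under FDR control is treated in [10, 12], and second order results for streams which are sampled together are given in [13]. Iterated logarithms and $\log^*$ were found by Agarwal et al. [1] for the selection of the best coins in few rounds, with sample complexities determined up to constant factors.

To our knowledge none of these results gives the exact Bayes risk in the model of [8], or the number of stages needed for the exact constant. In this model no gap separates the effects from zero. The sequential risk comes from a continuum of effects of order $n^{-1/2}$, whose probabilities of being missed tend neither to zero nor to one.

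Section 2 presents the model and the optimal risks. Section 3 describes designs which attain them, and Section 4 discusses the results. The proofs are in the Appendix.

## 2. The Bayes risk of adaptive designs

### 2.1. Statistical model

The means $\mu_1,\dots,\mu_m$ are independent with distribution $(1-p)d_0+p\nu$, where $d_0$ is the point mass at zero and $\nu(\{0\})=0$. We test $H_{0i}:\mu_i=0$ for every $i$, and write $\boldsymbol\mu$ for the vector of means.

In stage $s=1,\dots,r$ a *design* chooses a matrix $A_s$ with $m$ columns and finitely many rows. The choice is a measurable function of the earlier data and of an independent random seed. One then observes $Y_s=A_s\boldsymbol\mu+\sigma\xi_s$, where $\xi_s$ is a fresh standard normal vector and $\sigma$ is known. For a positive integer $n$ the budget constraint is

$$E\sum_{s=1}^r\|A_s\|_F^2\le mn,\tag{2.1}$$

where the expectation includes the prior. We call a design *ordinary* if all rows are coordinate vectors $e_i$ and their total number never exceeds $mn$. Each row is then one observation from one population $N(\mu_i,\sigma^2)$.

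A *procedure* is a design followed by $m$ decisions. Its risk is

$$R=\delta_0\,E(\text{number of false rejections})+\delta_A\,E(\text{number of missed signals}).$$

Let $R_r$ be the infimum of $R$ over all $r$-stage procedures which satisfy (2.1), including those that depend on $p$ and $\nu$. Empty stages are allowed, so $R_r$ decreases to a limit $R_\infty$. By truncation, $R_\infty$ is also the optimal risk when the number of stages is random and finite.

### 2.2. Asymptotic framework and the risk of the sequential oracle

Limits are taken as $m\to\infty$, with $\nu$ and $\sigma,\delta_0,\delta_A>0$ fixed.

**Assumption (A):** $p\to0$, $\liminf mp>0$, $n\to\infty$ and $\log n=O(\log(1/p))$.

**Assumption (B):** Near zero $\nu$ has a density $\rho$, with finite positive limits $\rho_-=\rho(0^-)$ and $\rho_+=\rho(0^+)$.

Assumption (A) holds if $p\propto m^{-\beta}$ with $\beta\in(0,1]$ and $n$ diverges at most polynomially in $m$. It imposes no lower bound on the growth of $n$.

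Let $W$ be a standard Brownian motion. Let $\mathcal T$ be the class of stopping times $\tau$ with $E\tau\le1$, in any filtration for which $W$ is a Brownian motion. Put

$$\psi_\tau(\theta)=E\exp(\theta W_\tau-\theta^2\tau/2).$$

One can think of $\tau$ as the time at which a population is abandoned. Then $\psi_\tau(\theta)$ is the probability that a population with drift $\theta$ is ever abandoned. With $w(\theta)=\rho_-1\{\theta<0\}+\rho_+1\{\theta>0\}$ define

$$\kappa_w=\inf_{\tau\in\mathcal T}\int\psi_\tau(\theta)w(\theta)\,d\theta.\tag{2.2}$$

If $\rho_-=\rho_+=\rho(0)$, then $\kappa_w=\kappa\rho(0)$ with the universal constant

$$\kappa=\inf_{\tau\in\mathcal T}E\Big[\sqrt{2\pi/\tau}\;e^{W_\tau^2/(2\tau)}\Big].$$

**Lemma 2.1.** *The infimum in (2.2) is attained, and $\sqrt{2\pi}\le\kappa<4.19$. In particular $0<\kappa_w<\infty$.*

The proof is given in Appendix A.

**Theorem 2.1.** *Under Assumptions (A) and (B),*

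$$R_\infty=mp\,\delta_A\frac{\sigma\kappa_w}{\sqrt n}\,(1+o(1)),$$

*and this risk is attained with ordinary designs.*

**Remark 2.1.** Let $\rho$ be continuous at zero, and take $n=1000$ and $p=10^{-4}$, the orders of magnitude quoted in [8] for association studies. The factor multiplying $mp\,\delta_A\sigma\rho(0)/\sqrt n$ in the leading term is then about $10$ in (1.1), and less than $4.19$ in Theorem 2.1.

Positive asymptotic power does not even require $n$ to grow.

**Proposition 2.1.** *Let $n$ be fixed, $p\to0$ and $\liminf mp>0$. Then, without Assumption (B),*

$$\frac{R_\infty}{mp\,\delta_A}\to\inf_{\tau\in\mathcal T}\int\psi_\tau(\sqrt n\,\mu/\sigma)\,d\nu(\mu)<1.$$

For both results the lower bounds are proved in Appendix B and the upper bounds in Appendix D.

### 2.3. Designs with a limited number of stages

For $x>1$ put $\ell_0(x)=x$ and $\ell_{s+1}(x)=\max\{1,\log\ell_s(x)\}$, and let $\log^*x=\min\{s:\ell_s(x)=1\}$. We abbreviate

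$$\ell_s=\ell_s(1/p),\qquad L=\log^*(1/p).$$

The number of stages $r$ may depend on $m$. Note that $\ell_r\to\infty$ if and only if $r-L\to-\infty$, and that $\ell_r$ is bounded if and only if $r-L$ is bounded below.

For $u,b\ge0$ define

$$H(u)=\nu\{\mu:\mu^2u\le1\},\qquad \Psi(b)=\inf\{EH(U):U\ge0,\ EU\le b\}.$$

**Theorem 2.2.** *Suppose that Assumption (A) holds, that $r\ge2$ and that $\ell_r\to\infty$. Put $b_m=n/(2\sigma^2\ell_r)$.*

*(i) If $b_m\to\infty$ and Assumption (B) holds, then*

$$R_r=mp\,\delta_A\,\sigma(\rho_-+\rho_+)\sqrt{2\ell_r/n}\;(1+o(1)).$$

*(ii) If $b_m\to b\in[0,\infty)$, then $R_r/(mp\,\delta_A)\to\Psi(b)$.*

*In both cases these risks are attained with ordinary designs.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

**Remark 2.2.** Part (ii) locates the verge of detectability at $n\asymp\ell_r$, and it allows discrete $\nu$. A constant $U$ gives $\nu([-b^{-1/2},b^{-1/2}])$, the analogue of formula (2.10) in [8]. The infimum can be smaller, because a scarce budget may be better spent on a subset of the populations.

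**Theorem 2.3.** *Suppose that Assumptions (A) and (B) hold and that $r\ge2$. Then*

$$R_r/R_\infty\to1\quad\text{if and only if}\quad r-\log^*(1/p)\to+\infty.$$

*If $r-\log^*(1/p)$ is bounded, then $1<\liminf R_r/R_\infty\le\limsup R_r/R_\infty<\infty$. If it tends to $-\infty$, then $R_r/R_\infty\to\infty$.*

The proof is given in Appendix E.

## 3. ABOS of popular multiple testing rules after adaptive sampling

**Definition.** A procedure is ABOS among $r$-stage procedures if it has $r$ stages and $R/R_r\to1$. It is ABOS among all procedures if $R/R_\infty\to1$.

### 3.1. The rank design

The rank design has $r\ge2$ stages, a parameter $\eta\in(0,1]$, and a given allocation of observations in its first stage. Let $P_{i,s}$ be the two-sided $z$-test p-value for population $i$, computed from stage $s$ alone. If the population is not sampled in that stage, put $P_{i,s}=1$.

After stage $s$, rank the populations in increasing order of

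$$Q_{i,s}=\min_{t\le s}2^tP_{i,t},$$

breaking ties by index. In stage $s\ge2$, the population with rank $j$ after the preceding stage receives

$$\lfloor\eta_s\,n\,h(j/m)\rfloor\ \text{ observations},\qquad h(u)=\frac1{u\log^2(e^2/u)}.\tag{3.1}$$

Here $\eta_s=2^{-s}\eta$ for $s<r$, and $\eta_r=\eta$. The final p-values are $P_i=P_{i,r}$.

The function $h$ decreases on $(0,1]$ and has integral $1/2$. Hence stages $2,\dots,r$ together use at most $\eta mn$ observations. Allocation roughly in inverse proportion to rank is familiar from best arm identification [3], and functions like $h$ are used to calibrate p-values [17]. Here (3.1) replaces screening thresholds, whose optimal values would depend on $p$.

### 3.2. The screened design

Fix a minimizer $\tau$ of (2.2) and a small $\varepsilon>0$. When $\rho_-=\rho_+$, one choice of $\tau$ serves for all $\nu$. Put $M=\lceil\varepsilon^{-3}\rceil$ and $\tau'=\varepsilon(\lfloor\tau/\varepsilon\rfloor+1)$. Choose an integer $J=J(\varepsilon)$, and then $a>0$, such that

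$$P(\tau'>J\varepsilon)\le\frac{\varepsilon}{4M},\qquad P\Big(\sup_{t\le J\varepsilon}|W_t|>a\Big)\le\frac{\varepsilon}{4MJ}.\tag{3.2}$$

In each of $J$ screening stages, take $d=\lfloor\varepsilon(1-6\varepsilon)n\rfloor$ observations from every population that has not been dropped. Put $n'=d/\varepsilon$. The successive sums for population $i$, divided by $\sigma\sqrt{n'}$, are distributed as a Brownian motion with drift $\sqrt{n'}\mu_i/\sigma$ at the times $\varepsilon,2\varepsilon,\dots$.

Apply to these values the randomized rule which reproduces $\tau'$. If it has not yet stopped, this rule stops at step $j$ with probability $P(\tau'=j\varepsilon\mid\tau'\ge j\varepsilon,W_\varepsilon,\dots,W_{j\varepsilon})$. The population is dropped if the rule stops at a step $j\le J$ at which the current value lies in $[-a,a]$. All other populations survive.

Then run a rank design with $r'$ stages and $\eta=\varepsilon$, whose first stage gives $Mn$ observations to each survivor and none to the other populations. If any of the first $J+1$ stages would bring the total above $(1-\varepsilon)mn$, abort the experiment and set all final p-values to one. The screened design is thus ordinary, and it has $J+r'$ stages.

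### 3.3. FDR controlling procedures and the Bonferroni correction

At level $\alpha$, BH rejects the hypotheses with the $k$ smallest final p-values, where $k$ is the largest index with $P_{(k)}\le k\alpha/m$. The Bonferroni correction rejects if $P_i\le\alpha/m$.

Given the means and the earlier stages, the final p-values are independent, and those of true nulls are uniform or equal to one. For every fixed $\boldsymbol\mu$, BH therefore controls the FDR at level $\alpha$, and the Bonferroni correction controls the family wise error rate.

**Condition (L):** $\alpha\sqrt n\to0$ and $\log(1/\alpha)=O(\log(1/p))$.

Under Assumption (A) the choice $\alpha=1/n$ always satisfies this condition.

**Theorem 3.1.** *Suppose that Assumptions (A), (B) and Condition (L) hold.*

*(i) Fix $r\ge2$ and assume $\ell_r=o(n)$. Use the rank design with $\eta=1/(2\ell_r(n))$ and with $\lfloor(1-\eta)n\rfloor$ first stage observations per population. Then BH is ABOS among $r$-stage procedures.*

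*(ii) Assume $\rho_-=\rho_+$. There is a sequence $\varepsilon_n\to0$, not depending on $m$, $p$ or $\nu$, such that the screened design with $\varepsilon=\varepsilon_n$ and $r'=\log^*m$, followed by BH, is ABOS among all procedures. The sequence can be chosen so that $J(\varepsilon_n)$ grows arbitrarily slowly.*

*(iii) If $\log m=O(\log(1/p))$, then (i) and (ii) also hold for the Bonferroni correction.*

The proof is given in Appendices C and D.

**Remark 3.1.** Part (iii) applies when $p\propto m^{-\beta}$ with any $\beta\in(0,1]$. In this range a second stage already removes the first order advantage of BH over the Bonferroni correction. Also $\log^*m-L$ is then bounded, so by Theorem 2.3 the divergence of $J$ in part (ii) cannot be avoided.

## 4. Discussion

Under Assumptions (A) and (B), the logarithmic factor in (1.1) is a cost of the one-stage design. Each further stage replaces the logarithm by its own logarithm, and about $\log^*(1/p)$ stages give the optimal order. The optimal constant needs an unbounded number of additional stages, which serve to monitor the populations closely while most of them are being abandoned. General linear measurements bring no first order gain over ordinary sampling.

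The results have several limitations. We assume independent normal errors with known variance, and we charge for measurements rather than for subjects. The constant $\kappa$ is characterized and bounded, but not given in closed form. For fixed $n$, for $\rho_-\ne\rho_+$ in Theorem 2.1, and in Theorem 2.2(ii), the optimal designs constructed here use information about the prior. Finally, iterated logarithms diverge very slowly, so Theorem 2.2 should not be used as a numerical approximation without further checks.

## Appendix A: The stopping problem

Throughout the Appendix we take $\sigma=1$, which is achieved by rescaling. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Let

$$g(t,x)=\int e^{\theta x-\theta^2t/2}w(\theta)\,d\theta,$$

a mixture of the kind studied in [15]. Then $g_t+g_{xx}/2=0$ for $t>0$, and $\int\psi_\tau w=Eg(\tau,W_\tau)$. We need a simple form of the compactness of stopping times [4].

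**Lemma A.1.** *For each $k$ let $\tau_1^k,\tau_2^k,\dots$ be stopping times of a filtration for which $W^k$ is a Brownian motion, with $\limsup_kE\tau_s^k\le1$ for every $s$. Along a subsequence, $(W^k,\tau_1^k,\tau_2^k,\dots)$ converges in law to $(W,\tau_1,\tau_2,\dots)$, where all $\tau_s$ belong to $\mathcal T$ for a common right-continuous filtration.*

*Proof.* The laws are tight on $C[0,\infty)\times[0,\infty)^{\mathbb N}$, and Fatou's lemma gives $E\tau_s\le1$ in the limit. For each $t$, the process $W^k_{t+\cdot}-W^k_t$ is independent of $(W^k_{\cdot\wedge t},(\tau_s^k\wedge t)_s)$. These are continuous functionals, so the independence passes to the limit. Take the right-continuous version of the filtration generated by $(W_{\cdot\wedge t},(\tau_s\wedge t)_s)$. □

*Proof of Lemma 2.1.* Apply Lemma A.1 to a minimizing sequence. The portmanteau theorem gives $\psi_\tau\le\liminf\psi_{\tau^k}$, so the limit is a minimizer by Fatou's lemma. Since $EW_\tau=0$, Jensen's inequality gives $\psi_\tau(\theta)\ge e^{-\theta^2/2}$. Hence $\kappa\ge\sqrt{2\pi}$.

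By Brownian scaling, every stopping time with $0<E\tau<\infty$ satisfies

$$Eg(\tau,W_\tau)\ge\kappa_w/\sqrt{E\tau}.\tag{A.1}$$

Take $w=1$, $c=\sqrt2$ and $\tau=\inf\{t\ge1:|W_t|\le c\sqrt t\}$. On $\{\tau>1\}$ we have $W_{\tau\wedge t}^2\ge2(\tau\wedge t)$ for $t\ge1$. Optional stopping for $W_t^2-t$ therefore gives

$$E[\tau;\tau>1]\le E[W_1^2-1;|W_1|>c]=2c\phi(c).$$

Thus $E\tau\le1-2\bar\Phi(c)+2c\phi(c)<1.258$.

On $\{W_1>c\}$ the martingale $\int_0^\infty e^{-\theta W_t-\theta^2t/2}d\theta$ is bounded for $1\le t\le\tau$. It equals $\bar\Phi(W_1)/\phi(W_1)$ at time $1$, and $\bar\Phi(c)g(\tau,W_\tau)$ at time $\tau$. By symmetry,

$$Eg(\tau,W_\tau)=2c+\frac2{\bar\Phi(c)}\int_c^\infty\bar\Phi(x)\,dx=\frac{2\phi(c)}{\bar\Phi(c)}<3.733.$$

Now (A.1) gives $\kappa<3.733\sqrt{1.258}<4.19$. □

A Brownian motion with nonzero drift has positive probability of never stopping under this last rule. After rescaling the rule to have mean one, this proves the strict inequality in Proposition 2.1.

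**Lemma A.2.** *Every minimizer $\tau$ of (2.2) is unbounded. Moreover, there is $t_1$ such that $P(\tau>t,|W_t|\le1)=0$ for all $t\ge t_1$.*

*Proof.* A bounded $\tau$ has $\psi_\tau\equiv1$ and cannot be a minimizer.

Put $c=\kappa_w/2$. Since $x^{-1/2}+x/2\ge3/2$, inequality (A.1) shows that $\tau$ minimizes $E[g(\tau,W_\tau)+c\tau]$ over all integrable stopping times.

Let $\chi$ be smooth with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $f(t,x)=\chi(x)g(t,x)$. On $|x|\le2$ both $g$ and $g_x$ are $O(t^{-1/2})$ as $t\to\infty$. Hence, for some $t_1>0$,

$$f_t+f_{xx}/2=\chi'g_x+\chi''g/2\ge-c/2\qquad(t\ge t_1).$$

Fix $t\ge t_1$ and let $G=\{\tau>t,|W_t|\le1\}$. We have $g\ge f$, with equality for $|x|\le1$. Itô's formula therefore gives

$$E[g(\tau,W_\tau)+c\tau;G]\ge E[g(t,W_t)+ct;G]+\tfrac c2E[\tau-t;G].$$

If $P(G)>0$, stopping at time $t$ on $G$ would be strictly better than $\tau$. □

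## Appendix B: Lower bounds

### Reduction to one population

Accepting every hypothesis has risk $mp\,\delta_A$, so we need only consider procedures with $R\le mp\,\delta_A$. We may assume $p\le1/2$.

Choose an index $i$ uniformly at random, and let $D=1$ if $H_{0i}$ is rejected and $D=0$ otherwise. Let $\boldsymbol\mu'$ be $\boldsymbol\mu$ with coordinate $i$ set to zero. Let $\mathcal F_s$ be generated by $i$, $\boldsymbol\mu'$, the seed and $Y_1,\dots,Y_s$, and write $P_\mu$ for the law given $\mu_i=\mu$. Define

$$T_s=\sum_{t\le s}\|A_te_i\|^2,\qquad S_s=\sum_{t\le s}\langle A_te_i,Y_t-A_t\boldsymbol\mu'\rangle.$$

Then $T_s$ is $\mathcal F_{s-1}$-measurable. Under $P_\mu$ and given $\mathcal F_{s-1}$, the increment $S_s-S_{s-1}$ is normal with mean $\mu(T_s-T_{s-1})$ and variance $T_s-T_{s-1}$. On $\mathcal F_s$,

$$\frac{dP_\mu}{dP_0}=e^{\Lambda_s},\qquad\Lambda_s=\mu S_s-I_s,\qquad I_s=\mu^2T_s/2.\tag{B.1}$$

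With $c_0=\max\{1,2\delta_A/\delta_0\}$, the budget constraint and the definition of the risk give

$$E_0T_r\le\frac n{1-p},\qquad P_0(D=1)\le c_0p,\qquad\frac R{mp\,\delta_A}\ge\int P_\mu(D=0)\,d\nu(\mu).\tag{B.2}$$

The $P_0$-law of $((T_s/n,S_s/\sqrt n)_{s\le r},D)$ can be realized as that of $((\tau_s,W_{\tau_s})_{s\le r},D)$. To do so, use independent uniform variables to draw each $\tau_s$ from its conditional law given the preceding pairs, and finally to draw $D$. The strong Markov property supplies the required normal increments. Include the uniform variables in the Brownian filtration at time zero. Then each $\tau_s$ is a stopping time whose value is known at time $\tau_{s-1}$, where $\tau_0=0$. We write $\tau_s^m$ to show the dependence on $m$, and put $\tau_s^m=\tau_r^m$ for $s>r$.

### Lower bounds in Theorem 2.1 and Proposition 2.1

By Lemma A.1, every subsequence has a further subsequence along which $(W,\tau_r^m)$ converges in law to $(W,\tau)$ with $\tau\in\mathcal T$. By (B.1) and (B.2), for every $K$,

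$$P_{\theta/\sqrt n}(D=0)\ge E\min\{K,\exp(\theta W_{\tau_r^m}-\theta^2\tau_r^m/2)\}-Kc_0p.$$

Letting $m\to\infty$ and then $K\to\infty$ yields

$$\liminf P_{\theta/\sqrt n}(D=0)\ge\psi_\tau(\theta).\tag{B.3}$$

For fixed $n$, Fatou's lemma gives the lower bound in Proposition 2.1. Under (A) and (B), substitute $\mu=\theta/\sqrt n$ in the part of the integral in (B.2) near zero. Fatou's lemma then gives

$$\liminf\frac{\sqrt n\,R}{mp\,\delta_A}\ge\int\psi_\tau w\ge\kappa_w.\tag{B.4}$$

### The information gained in one stage

**Lemma B.1.** *Let $0<\varepsilon<1$, $\gamma=\varepsilon/3$, $K\ge1$, $1\le s\le r$ and $\mu\ne0$. If*

$$\gamma y\ge\log\big(4c_0K^{1+1/\gamma}(1+\mu^2n)\big)\quad\text{and}\quad(1+\varepsilon)y<\ell_{r-s+1},$$

*then $P_\mu(D=1,\ I_s\le y)\le3/K$.*

*Proof.* Each of the following statements fails with $P_\mu$-probability at most $1/K$:

a) $\Lambda_j\le(1+\gamma)I_j+\gamma^{-1}\log K$ for all $j\le r$;

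b) $I_{j+1}\le2^{j-s+1}K\mu^2n\,e^{\Lambda_j}$ for all $s\le j<r$;

c) if $D=1$, then $e^{\Lambda_r}>1/(c_0Kp)$.

For a), apply the maximal inequality to the positive martingale $\exp(\gamma(\Lambda_j-I_j)-\gamma^2I_j)$. For b), note that $I_{j+1}$ is $\mathcal F_j$-measurable. Thus $E_\mu[I_{j+1}e^{-\Lambda_j}]=E_0I_{j+1}\le\mu^2n$, and Markov's inequality applies. Statement c) follows from (B.1) and (B.2).

Suppose that all three hold, that $D=1$ and that $I_s\le y$. Put $z_s=(1+\varepsilon)y$ and $z_{j+1}=e^{z_j}$, so that $z_j\ge(j-s+1)y$. We claim that $(1+\varepsilon)I_j\le z_j$ for $s\le j\le r$. If this holds for $j$, then a) gives

$$\Lambda_j\le(1-\gamma)z_j+\gamma^{-1}\log K.$$

For $j<r$, statement b) and the condition on $y$ then give

$$(1+\varepsilon)I_{j+1}\le2^{j-s+2}K^{1+1/\gamma}\mu^2n\,e^{-\gamma z_j}z_{j+1}\le z_{j+1}.$$

This proves the claim. By c), $\log(1/p)\le\Lambda_r+\log(c_0K)\le z_r$. Taking logarithms $r-s$ times gives $\ell_{r-s+1}\le z_s$, a contradiction. □

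### Lower bounds in Theorem 2.2

Fix $\varepsilon$, $K$ and $A>0$. Put $t=b_m^{-1/2}$, $y=\ell_r/(1+2\varepsilon)$ and $U=T_1/(2y)$. The law of $U$ does not depend on $\mu$, and $EU\le(1+2\varepsilon)b_m/(1-p)$.

For $|\mu|\le At$ we have $\mu^2n\le2A^2\ell_r$. For large $m$, Lemma B.1 with $s=1$ therefore applies to all such $\mu\ne0$, and

$$\frac R{mp\,\delta_A}\ge E\,\nu\{|\mu|\le\min(At,U^{-1/2})\}-\frac3K\,\nu\{|\mu|\le At\}.\tag{B.5}$$

In case (i) we have $t\to0$. Use Assumption (B), the inequality $\min(At,U^{-1/2})\ge(U+(At)^{-2})^{-1/2}$ and Jensen's inequality. The right side of (B.5) is then at least

$$(\rho_-+\rho_+)\,t\,\big[(1+2\varepsilon+A^{-2})^{-1/2}-3A/K+o(1)\big].$$

In case (ii) it is at least $\Psi(EU)-\nu\{|\mu|>At\}-3/K$. The function $\Psi$ is nonincreasing and convex, hence continuous on $(0,\infty)$. It is also continuous at zero, because $H(0^+)=1$ and Markov's inequality gives

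$$\Psi(b)\ge H(u)(1-b/u)\qquad(u>0).\tag{B.6}$$

In both cases the bound follows by letting $K\to\infty$, then $A\to\infty$, then $\varepsilon\to0$.

## Appendix C: Analysis of the rank design

In the next lemma the first stage allocation may depend on data collected beforehand. Put $\bar p=p+1/m$.

**Lemma C.1.** *For $0<\varepsilon\le1/2$ there is a constant $C_\varepsilon$ with the following property. Let $r\ge2$, $M\ge1$, $B\ge1$ and $N\le Mn$, and suppose that*

$$\log(1/\bar p)\ge C_\varepsilon\log(eM/\eta),\qquad\bar p^{\,-1/2}\ge\max\{B\ell_1,\log(Mn)\},\tag{C.1}$$

$$\max\Big\{C_\varepsilon\log(eM/\eta),\ \frac{\ell_r+\log B}{1-\varepsilon}\Big\}\le y\le\min\{\mu^2N/2,\ Mn\}.\tag{C.2}$$

*Then, given $\mu_i=\mu$, the probability that population $i$ receives $N$ observations in the first stage and has $P_i>p^B$ is at most $4/y$.*

*Proof.* Put

$$z_1=(1-\varepsilon)y,\qquad z_{s+1}=e^{z_s},\qquad z_*=\min\{z_r,\bar p^{\,-1/2}\},\qquad q_s=\max\{\bar p,e^{-(1+\varepsilon/4)z_s}\}.$$

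Since $z_s\ge sz_1$, a sufficiently large $C_\varepsilon$ ensures that, for all $s\ge1$,

$$\frac{2^{-s-1}\eta}{4M}\,h\big(e^{-(1+\varepsilon/4)z_s}\big)\ge16z_{s+1},\qquad\frac\eta{4M}\,h(\bar p)\ge16\,\bar p^{\,-1/2}.\tag{C.3}$$

Let $\xi_{j,s}$ be the standardized mean of the errors of population $j$ in stage $s$. If the population is not sampled, let it be a fresh standard normal variable. By successive conditioning, these variables are independent standard normals. Consider three events.

a) The number of nonzero means is at most $ym\bar p$. By Markov's inequality this fails with probability at most $1/y$.

b) For all $u>0$ and all $s$, at most $ymu$ true nulls have $Q_{j,s}\le u$. For a true null, $Q_{j,s}\ge V_j:=\min_{t\le r}2^{t+1}\bar\Phi(|\xi_{j,t}|)$. The $V_j$ are independent, with $P(V_j\le u)\le u$. Daniels' theorem [16, Section 9.1] states that the empirical distribution function $G_m$ of independent uniform variables satisfies $P(\sup_uG_m(u)/u\ge y)=1/y$ for $y\ge1$. Hence b) fails with probability at most $1/y$.

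c) We have $\xi_{i,1}^2\le\varepsilon^2y/8$, $\xi_{i,s}^2\le2z_s$ for $1<s<r$, and $\xi_{i,r}^2\le2z_*$. Since $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, this fails with probability at most

$$e^{-\varepsilon^2y/16}+\sum_{s\ge2}e^{-z_s}+\exp(-\bar p^{\,-1/2})\le2/y.$$

Assume that a), b), c) hold and that population $i$ receives $N$ first stage observations. We show by induction that $Q_{i,s}\le q_s$ for $s<r$. First,

$$Q_{i,1}\le2e^{-(1-\varepsilon/4)^2y}\le q_1.$$

Suppose that $Q_{i,s}\le q_s$. By a) and b), the rank $j$ of population $i$ satisfies $j/m\le2yq_s$. Since $h(u)$ decreases and $uh(u)$ increases, $h(j/m)\ge h(q_s)/(2y)$. Also $n\ge y/M$ and $\mu^2n/2\ge y/M$. The next allocation $N'$ therefore satisfies

$$\mu^2N'/2\ge\eta_{s+1}h(q_s)/(4M)\tag{C.4}$$

whenever the right side is at least one, because the rounding in (3.1) then loses at most a factor two.

Let $s+1<r$. If $q_s=\bar p$, then $Q_{i,s+1}\le Q_{i,s}\le q_{s+1}$. Otherwise (C.3) and (C.4) give $\mu^2N'/2\ge16z_{s+1}$. By c), the $z$-statistic is then at least $3\sqrt{2z_{s+1}}$ in absolute value, so

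$$Q_{i,s+1}\le2^{s+1}e^{-9z_{s+1}}\le q_{s+1}.$$

This completes the induction.

In the final stage $\eta_r=\eta$, and (C.3) and (C.4) give $\mu^2N'/2\ge16z_*$. Hence $P_i\le e^{-9z_*}$. Finally, $z_1\ge\ell_r+\log B$ implies $z_2\ge B\ell_{r-1}\ge\ell_{r-1}+\log B$. Iteration gives $z_r\ge B\ell_1$. Thus $z_*\ge B\ell_1$, and $P_i\le p^B$. □

**Lemma C.2.** *Under Assumption (A) and Condition (L) there is a constant $B$ such that BH, applied after either design of Section 3, satisfies*

$$\frac R{mp\,\delta_A}\le\frac1m\sum_{i=1}^m\int P(P_i>p^B\mid\mu_i=\mu)\,d\nu(\mu)+o(n^{-1/2}).$$

*If $\log m=O(\log(1/p))$, the same holds for the Bonferroni correction.*

*Proof.* Condition on the means and on all stages but the last, and let $k$ be the number of signals. Let $K_i$ be the number of BH rejections when $P_i$ is replaced by zero. Hypothesis $i$ is rejected only if $P_i\le\alpha K_i/m$. For a true null this has probability at most $\alpha EK_i/m$.

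The event $K_i=j$ requires at least $j-k-1$ other null p-values to be at most $\alpha j/m$. For $\alpha\le1/4$ the exponential Markov inequality gives

$$P(K_i=j)\le e^{-(j-k-1)+(e-1)\alpha j}\le e^{k+1-j/2}.$$

Thus $EK_i=O(k+1)$. Unconditionally, the expected number of false rejections is $O(\alpha(mp+1))=o(mp/\sqrt n)$.

For any $u>0$, if at least $um/\alpha$ p-values are at most $u$, then BH rejects all of them. Consequently BH never accepts more than $um/\alpha$ hypotheses with $P_i\le u$. Take $u=p^B$, with $B$ so large that $p^B\le\alpha p/n$ for large $m$. Then $um/\alpha\le mp/n$, which proves the first statement.

The Bonferroni correction makes no more false rejections than BH. Under the extra condition, $p^B\le\alpha/m$ for a large enough constant $B$. □

Assumption (B) implies $\nu([-t,t])\le Ct$ for all $t>0$ and some constant $C$. Therefore

$$\int\min\{1,t^2/\mu^2\}\,d\nu(\mu)\le2Ct.\tag{C.5}$$

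### Upper bound in Theorem 2.2(i), and proof of Theorem 3.1(i)

Let $\eta\to0$ with $\log(1/\eta)=o(\ell_r)$. For Theorem 2.2 take $\eta=1/(2\ell_r)$ and $\alpha=1/n$. The choice in Theorem 3.1(i) also qualifies, because (A) gives $\ell_r(n)\le\ell_r+O(1)$ for $r\ge2$.

Fix $\varepsilon\le1/2$, and put $M=1$, $N=\lfloor(1-\eta)n\rfloor$ and $t^2=2(1+3\varepsilon)\ell_r/N$. For large $m$, Lemma C.1 applies to every $|\mu|>t$ with $y=\min\{\mu^2N/2,n\}$. By Lemma C.2 and (C.5),

$$\frac R{mp\,\delta_A}\le\nu([-t,t])+O\Big(\frac1{nt}\Big)+o(n^{-1/2})=(\rho_-+\rho_+)\,t\,(1+o(1)).$$

Let $\varepsilon\to0$. By Lemma C.2 this also proves the corresponding part of Theorem 3.1(iii).

If instead $\ell_r$ is bounded, take $\varepsilon=\eta=1/2$ and $t=C'/\sqrt n$ with $C'$ large. The same argument gives

$$R_r=O(mp/\sqrt n).\tag{C.6}$$

### Upper bound in Theorem 2.2(ii)

For $b=0$, accept all hypotheses. For $b>0$, fix $\varepsilon<1/5$. The function $H$ decreases to zero. Truncating a nearly optimal variable and rounding it upwards therefore gives a finitely valued $U$ with

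$$EU\le(1-4\varepsilon)b,\qquad EH(U)\le\Psi((1-5\varepsilon)b)+\varepsilon.$$

Assign values $u_i$ of $U$ to the populations, in proportions converging to its law. In the first stage give population $i$ exactly $N_i=\lceil2(1+3\varepsilon)\ell_ru_i\rceil$ observations. For large $m$ this costs at most $(1-\varepsilon)mn$. Continue with the rank design with $\eta=\varepsilon$, and apply BH at level $1/n$.

If $\mu^2u_i>1$, Lemma C.1 applies with $y=(1+3\varepsilon)\ell_r$ and a constant $M$. Lemma C.2 then gives $R/(mp\,\delta_A)\le EH(U)+o(1)$. Let $\varepsilon\to0$ and use the continuity of $\Psi$.

## Appendix D: Analysis of the screened design

**Lemma D.1.** *For every sufficiently small $\varepsilon$ there is $n_\varepsilon$, depending only on $\varepsilon$ and the chosen screening rule, with the following property. Suppose that*

$$n\ge n_\varepsilon,\qquad mp\ge\varepsilon,\qquad p\le n^{-\varepsilon},\qquad r'\ge2,\qquad\ell_{r'}\le1+\log(1/\varepsilon).$$

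*Then, for all $i$ and all $\mu\ne0$,*

$$P(P_i>p^{1/\varepsilon}\mid\mu_i=\mu)\le\psi_\tau(\sqrt{n'}\mu)\,1\{|\mu|\le n^{-1/4}\}+\min\Big\{1,\frac{\varepsilon^2}{n\mu^2}\Big\}+\frac1n.\tag{D.1}$$

*Proof.* We bound the probabilities that the experiment is aborted, that population $i$ is dropped, and that the rank design fails.

Ignore the abort rule for the moment. The costs of the populations in the first $J+1$ stages are then independent and bounded by $(J+M)n$. By (3.2), each has mean at most

$$n'(1+2\varepsilon)+\varepsilon n/2+p(J+M)n\le(1-3\varepsilon)n$$

for large $n$. By Hoeffding's inequality, the total exceeds $(1-\varepsilon)mn$ with probability at most $e^{-c_\varepsilon m}$ for some $c_\varepsilon>0$, also conditionally on $\mu_i$. This is $o(1/n)$, because $m\ge\varepsilon n^\varepsilon$.

Put $\theta=\sqrt{n'}\mu$. By a change of measure and optional stopping, population $i$ is dropped with probability at most

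$$E[e^{\theta W_{\tau'}-\theta^2\tau'/2};\tau'\le J\varepsilon]\le\psi_\tau(\theta).$$

Dropping also requires one of $J$ normal variables, with means $\theta j\varepsilon$ and variances $j\varepsilon$, to lie in $[-a,a]$. This has probability $o(1/n)$, uniformly in $|\mu|>n^{-1/4}$.

Finally apply Lemma C.1 with $1/2$ in place of its $\varepsilon$, and with

$$\eta=\varepsilon,\qquad B=1/\varepsilon,\qquad N=Mn,\qquad y=Mn\min\{\mu^2/2,1\}.$$

Condition (C.1) holds for large $n$, since $\bar p\le(1+1/\varepsilon)p$ and $p\le n^{-\varepsilon}$. The left side of (C.2) is at most some $y_0\ge4$ with $y_0=O(\log(1/\varepsilon))$. The failure probability is therefore at most $\min\{1,y_0/y\}$. For small $\varepsilon$ we have $2y_0/M\le\varepsilon^2$, so this is at most

$$\min\{1,\varepsilon^2/(n\mu^2)\}+\varepsilon^2/n.\tag{D.2}$$

Adding the three bounds gives (D.1). □

### Upper bound in Theorem 2.1, and proof of Theorem 3.1(ii)

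Let $\varepsilon=\varepsilon_n\to0$ so slowly that $n\ge n_{\varepsilon_n}$ for large $n$. Take either $r'=L$ or $r'=\log^*m$. Under (A) the conditions of Lemma D.1 hold eventually. For the second choice of $r'$, this uses $1/p\le m/\varepsilon$ and the fact that $x\mapsto\max\{1,\log x\}$ is nondecreasing and 1-Lipschitz.

Integrate (D.1) with respect to $\nu$. By Assumption (B) and $n'/n\to1$, the first term contributes at most $(1+o(1))\kappa_w/\sqrt n$. By (C.5), the second contributes $O(\varepsilon_n/\sqrt n)$. Eventually $1/\varepsilon_n$ exceeds the constant $B$ of Lemma C.2, and hence

$$R\le mp\,\delta_A\frac{\kappa_w}{\sqrt n}\,(1+o(1)).$$

Together with (B.4), this proves Theorem 2.1, Theorem 3.1(ii) and the remaining part of Theorem 3.1(iii). The argument applies however slowly $\varepsilon$ tends to zero, so $J(\varepsilon)$ can be kept below any prescribed divergent sequence.

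### Upper bound in Proposition 2.1

Put $\Gamma(x)=\inf_{\tau\in\mathcal T}\int\psi_\tau(\sqrt x\,\mu)\,d\nu(\mu)$. By scaling, this is the infimum of $\int\psi_\tau\,d\nu$ subject to $E\tau\le x$. Randomization shows that $\Gamma$ is convex, and so it is continuous on $(0,\infty)$.

Fix a small $\varepsilon$ and put $n'=(1-6\varepsilon)n$. Choose $\tau$ within $\varepsilon$ of the infimum $\Gamma(n')$. Use the screened design with this $\tau$ and $r'=L$, replacing each screening batch by the single row $\sqrt{\varepsilon n'}\,e_i$. Reject when $P_i\le p^{1/\varepsilon}$.

The expected number of false rejections is $o(mp)$. As in Lemma D.1, the probability of aborting tends to zero, and the probability of dropping is at most $\psi_\tau(\sqrt{n'}\mu)$. Condition (C.1) holds for large $m$ because $p\to0$ and $\bar p=O(p)$, so (D.2) remains valid. Therefore

$$\limsup\frac{R_\infty}{mp\,\delta_A}\le\Gamma(n')+\varepsilon+\int\min\{1,\varepsilon^2/(n\mu^2)\}\,d\nu(\mu)+\varepsilon^2/n.$$

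Let $\varepsilon\to0$, using dominated convergence and $\nu(\{0\})=0$.

## Appendix E: Proof of Theorem 2.3

If $r-L\to\infty$, use Appendix D with $r'=L$ and $J(\varepsilon)\le r-L$. This gives $R_r/R_\infty\to1$. If $r-L$ is bounded below, the ratio is bounded by (C.6). If $r-L\to-\infty$, apply Theorem 2.2 along subsequences. The ratio then diverges, since (B) and (B.6) give $\Psi(b)>0$ for finite $b$.

By monotonicity in $r$, it remains to prove that $\liminf R_{L+k}/R_\infty>1$ for each fixed integer $k$. Suppose the contrary. Then along a subsequence there are procedures with $r=L+k$ stages and

$$\frac{\sqrt n\,R}{mp\,\delta_A}\to\kappa_w.$$

By Lemma A.1 we may assume that $(W,\tau_1^m,\tau_2^m,\dots)$ converges in law to $(W,\tau_1,\tau_2,\dots)$. Let $\tau_\infty=\lim_s\tau_s$, which belongs to $\mathcal T$.

**Step 1: $\tau_\infty$ is a minimizer of (2.2).** Fix $\theta\ne0$, $A>0$ and $K\ge1$, and put $\mu=\theta/\sqrt n$. Choose a constant $y\ge\theta^2A/2$ which satisfies the first condition of Lemma B.1 with $\varepsilon=1/2$.

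We have $\ell_{r-s+1}=\ell_{L+k-s+1}$. For every sufficiently large fixed $s$, this exceeds $3y/2$ for all large $m$. Lemma B.1 and (B.1) then give

$$P_\mu(D=0)\ge P_\mu(T_s<An)-\frac3K=E\big[e^{\theta W_{\tau_s^m}-\theta^2\tau_s^m/2};\tau_s^m<A\big]-\frac3K.$$

Let $m\to\infty$, using the portmanteau theorem. Next let $s\to\infty$, using Fatou's lemma, and finally let $A,K\to\infty$. This gives (B.3) with $\tau_\infty$ in place of $\tau$. By (B.4), $\int\psi_{\tau_\infty}w\le\kappa_w$.

**Step 2: a contradiction.** Let $t_1$ be as in Lemma A.2. Since $\tau_\infty$ is unbounded, there are $s$ and $c>0$ such that $P(\tau_s^m>t_1+1)\ge c$ for all large $m$.

On this event the $s$ intervals $[\tau_{j-1}^m,\tau_j^m]$, $j\le s$, cover $[t_1,t_1+1]$. Put $\Delta=1/(3s)$. One of the intervals then contains three consecutive points of the grid $t_1,t_1+\Delta,\dots,t_1+1$. Along a further subsequence there is thus a fixed grid point $t$ for which the event

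$$G_m=\bigcup_{j\le s}\{\tau_{j-1}^m\le t,\ \tau_j^m\ge t+2\Delta\}$$

has probability at least $c/(3s)$.

The length of a stage is known when it starts, so $G_m$ is determined at time $t$. For a large constant $C$ we have $P(G_m,|W_t|\le C)\ge c/(6s)$. The increment $W_{t+\Delta}-W_t$ is independent of the past. Hence there is $c'>0$, not depending on $m$, such that

$$P(\tau_s^m\ge t+2\Delta,\ |W_{t+\Delta}|\le1)\ge c'.$$

The set defining this event is closed, so the bound also holds in the limit. Thus $P(\tau_\infty>t+\Delta,\ |W_{t+\Delta}|\le1)>0$, which contradicts Lemma A.2. □

## References

[1] Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. COLT*, PMLR **65**, 39–75.

[2] Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* **59**, 472–481.

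[3] Audibert, J.-Y., Bubeck, S. and Munos, R. (2010). Best arm identification in multi-armed bandits. *Proc. COLT*.

[4] Baxter, J. R. and Chacon, R. V. (1977). Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* **40**, 169–181.

[5] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57**, 289–300.

[6] Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* **39**, 1551–1579.

[7] Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* **20**, 2217–2246.

[8] Frommlet, F. and Bogdan, M. (2013). Some optimality properties of FDR controlling rules under sparsity. *Electron. J. Stat.* **7**, 1328–1368.

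[9] Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* **57**, 6222–6235.

[10] Jamieson, K. and Jain, L. (2018). A bandit approach to sequential experimental design with false discovery control. *Adv. Neural Inf. Process. Syst.* **31**.

[11] Johnson, B. R. and Truax, D. R. (1974). Asymptotic behavior of Bayes tests and Bayes risk. *Ann. Statist.* **2**, 278–294.

[12] Lin, Z., Ma, W., Ren, Z. and Wei, Y. (2026). Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.

[13] Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

[14] Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* **60**, 7862–7873.

[15] Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**, 1410–1429.

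[16] Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

[17] Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* **49**, 1736–1754.

[18] Wei, D. and Hero, A. O. (2015). Performance guarantees for adaptive estimation of sparse signals. *IEEE Trans. Inform. Theory* **61**, 2043–2059.

[19] Zehetmayer, S., Bauer, P. and Posch, M. (2005). Two-stage designs for experiments with a large number of hypotheses. *Bioinformatics* **21**, 3771–3777.

[20] Zehetmayer, S., Bauer, P. and Posch, M. (2008). Optimized multi-stage designs controlling the false discovery or the family-wise error rate. *Stat. Med.* **27**, 4145–4160.
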